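# How Far the Applicability Condition Can Be Extended in the Formal System λδ

Claude

*Autonomous unpublished manuscript*

## Abstract

The formal system λδ accepts an application when the function, typed any number of times, becomes an abstraction, and the argument, typed exactly once, becomes the domain of that abstraction. We ask which other numbers of typing steps are compatible with subject reduction.

We let the number of steps on the function range over a nonempty set $A$, and the pair of numbers on the argument and on the domain range over a nonempty set $P$. Type annotations are checked with the same $P$, and degree guards are omitted. We determine all choices for which reduction preserves validity. Up to a saturation that does not affect validity, $P$ is one of five finite sets, or a shifted additive semigroup, or the set expressing subtyping, or a set defined by a congruence. Outside the five finite cases, the function must be typed either never or without bound.

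The proof is by induction on arities and does not use the "big tree" theorem. With the same tools we prove Guidi's conjecture that every closure valid under his extended condition has an η-expansion valid under the restricted one.

## 1 Introduction

In the formal system λδ of Guidi [4], every term has a static type, which is again a term. Typing can therefore be iterated, and the validity of an application $T\,V$ involves three counters:

- $T$, typed $n$ times, reduces to an abstraction $\lambda x{:}W.U$;
- $V$, typed $i$ times, and $W$, typed $j$ times, have a common reduct.

The *restricted* applicability condition, modelled on Pure Type Systems, takes $n=1$ and $(i,j)=(1,0)$. The *extended* condition of [4] allows every $n$. The sequel [5] lets $n$ range over an arbitrary set. Both articles prove that reduction preserves validity, by an induction resting on the "big tree" theorem, which goes back to de Vrijer [8]. Both keep $(i,j)=(1,0)$.

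Other pairs are meaningful. With $(2,0)$, an element of an element of $W$ may stand for an element of $W$. With all the pairs $(i,0)$, the declaration $x{:}W$ acts as a bound $x\le W$. Preservation is then no longer automatic. Declare $a_1{:}a_0$, $a_2{:}a_1$, $a_3{:}a_2$, and set $F=\lambda y{:}a_0.y$. Both applications in $(\lambda x{:}a_1.F\,x)\,a_3$ use the pair $(2,0)$, but the reduct $F\,a_3$ needs $(3,0)$.

We therefore let $n$ range over a nonempty set $A$, let $(i,j)$ range over a nonempty set $P$, and ask when validity is preserved. Lowering $n$, or lowering $i$ and $j$ together, validates nothing new. So we may assume that $(A,P)$ is *saturated*, that is, closed under these operations. Our main result, Theorem 4, states that **a saturated condition preserves validity if and only if it appears in Table 1**.

| $P$ | $A$ |
|---|---|
| $\{(1,0)\}$, $\{(0,0)\}$, $\{(0,0),(1,0)\}$, $\{(1,0),(0,1)\}$, or $\{(0,0),(1,0),(0,1)\}$ | any |
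| $\{(1+s,0)\mid s\in S\}$, where $S\subseteq\mathbb N$ is closed under addition and contains a positive number | $\{0\}$ or $\mathbb N$ |
| $\mathbb N\times\{0\}$ | $\{0\}$ or $\mathbb N$ |
| $\{(i,j)\mid i-j-1\in d\mathbb Z\}$, where $d\ge 0$ | $\{0\}$ or $\mathbb N$ |

*Table 1. The saturated conditions that preserve validity.*

The systems of [4, 5] correspond to the first set of the first row. The table also gives a reason for the extended condition. A declared variable cannot be applied when $A=\{0\}$. Below the first row, $A=\mathbb N$ is thus the only choice that both allows such applications and preserves validity.

Our second result, Theorem 6, concerns the original pair $(1,0)$. The conclusion of [4] conjectures that every closure valid in the extended sense is η-equivalent to one valid in the restricted sense, and [5, Appendix A.4] returns to the problem. We prove the conjecture of [4] by expanding expected types only.

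The third row of Table 1 is close to known calculi with subtyping. Compagnoni and Goguen [2] prove subject reduction for a kinded calculus with bounded operator abstraction. The pure subtype systems of Hutchins [6], studied further in [7], also promote variables to their bounds. They have a greatest term and do not normalize, and we claim nothing about them. To our knowledge, the counters $i$ and $j$ have not been treated as parameters before.

We borrow two techniques. The induction on arities is that of hereditary substitution [9], which Abel and Rodriguez [1] applied to higher-order subtyping. Ranking a normal term above its subterms and its type, and defining η-expansion along that order, comes from Dowek, Huet and Werner [3], following [8]. The new ingredient is a substitution lemma in which one typing step turns into an arbitrary pair of $P$, together with the arithmetic that keeps such pairs under control.

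Section 2 contains the definitions and Section 3 the proofs. Section 4 concludes, and Appendix A collects the notation. Definitions and proofs end with ∎.

## 2 Definition of the Systems

### 2.1 Language, Reduction, and Arities

We recall the calculus of [4], using named variables and writing application as juxtaposition.

**Definition 1 (terms, environments, and closures).** Terms are sorts, variables, abstractions, abbreviations, applications, and type annotations:
$$T,U,V,W ::= \star k \mid x \mid \lambda x{:}W.T \mid \delta x{=}V.T \mid T\,V \mid ©W.T$$
An environment $L$ is a list of declarations $x{:}W$ and definitions $x{=}V$. In a closure $\langle L,T\rangle$, every variable is bound by an enclosing binder or an earlier entry. Names are kept distinct.

The term $W$ of a declaration, abstraction, or annotation is an *expected type*. A *node* of $\langle L,T\rangle$ is an occurrence of an application or annotation in $T$ or in an entry of $L$. Every occurrence is read in its own environment, made of the entries and binders in whose scope it lies. ∎

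Induction on a closure means induction on the total number of term constructors in it.

**Definition 2 (reduction).** A step $T_1\to T_2$ in $L$ contracts one of the following redexes, at any position.

$$\begin{array}{ll}
(\beta) & (\lambda x{:}W.T)\,V\to\delta x{=}(©W.V).T\\
(\delta) & x\to V \text{, if } x \text{ is defined as } V\\
(\epsilon) & ©W.T\to T\\
(\zeta) & \delta x{=}V.T\to T \text{, if } x \text{ is not free in } T\\
(\theta) & (\delta x{=}W.T)\,V\to\delta x{=}W.(T\,V)
\end{array}$$

We write $\to^*$ for zero or more steps. ∎

An ordinary β-step, with substitution, is a sequence of these steps.

**Definition 3 (static type).** Fix a function $h$ on $\mathbb N$ with $k<h(k)$ for all $k$. We set $\mathrm{st}\,x=W$ if $x$ is declared with type $W$, and $\mathrm{st}\,x=\mathrm{st}\,V$ if $x$ is defined as $V$. Moreover,
$$\mathrm{st}(\star k)=\star h(k),\qquad \mathrm{st}(T\,V)=(\mathrm{st}\,T)\,V,\qquad \mathrm{st}(©W.T)=\mathrm{st}\,T,$$
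$$\mathrm{st}(\lambda x{:}W.T)=\lambda x{:}W.\mathrm{st}\,T,\qquad \mathrm{st}(\delta x{=}V.T)=\delta x{=}V.\mathrm{st}\,T.$$
We write $T\leadsto_n U$ if $U$ is reached from $T$ by any number of reduction steps and exactly $n$ typing steps, in any order. A typing step replaces the whole current term with its static type. ∎

**Definition 4 (atomic arities).** Arities are the simple types over one base type $o$. A sort has arity $o$, and a variable has the arity of the term in its entry. The term $\lambda x{:}W.T$ has arity $\gamma\Rightarrow\alpha$ if $W$ has $\gamma$ and $T$ has $\alpha$. The term $T\,V$ has arity $\alpha$ if $T$ has $\gamma\Rightarrow\alpha$ and $V$ has $\gamma$. The term $\delta x{=}V.T$ has the arity of $T$ if $V$ has some arity. The term $©W.T$ has arity $\alpha$ if both $W$ and $T$ do.

A closure is *normable* if its term and all its entries have arities. ∎

We use three results of [4, Sections 3.1, 3.4, 3.5]:

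- reduction is confluent in every environment;
- arities are unique and are preserved by reduction;
- a term with an arity is strongly normalizing.

An immediate induction shows that $\mathrm{st}$ preserves arities too.

### 2.2 Applicability Conditions

**Definition 5 (validity).** A *condition* is a pair of nonempty sets $A\subseteq\mathbb N$ and $P\subseteq\mathbb N^2$. We say that $V$ *matches* $W$ if $V\leadsto_i X$ and $W\leadsto_j X$ for some $X$ and some $(i,j)\in P$. A closure is *valid* if:

1. at every node $©W.V$, the term $V$ matches $W$;
2. at every node $T\,V$, we have $T\leadsto_n\lambda x{:}W.U$ for some $n\in A$ and some $W,U$ such that $V$ matches $W$.

The condition *preserves validity* if $\langle L,T_2\rangle$ is valid whenever $\langle L,T_1\rangle$ is valid and $T_1\to T_2$ in $L$. ∎

The extended condition is $(\mathbb N,\{(1,0)\})$, and the restricted one is $(\{1\},\{(1,0)\})$.

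As in [5], we omit the degree guards of [4] and let reduction and typing steps alternate. We shall see after Theorem 3 that alternation makes no difference when $P=\{(1,0)\}$. We also check every entry of $L$, whereas [4] checks only those to which $T$ hereditarily refers. The other entries can be deleted without affecting any judgment on $T$.

**Definition 6 (saturated and stable conditions).** A condition is *saturated* if $n+1\in A$ implies $n\in A$, and $(i+1,j+1)\in P$ implies $(i,j)\in P$. It is *stable* if, in addition, the following hold for every $(b,c)\in P$:

- (S1) if $(i,j)\in P$ and $i\ge1$, then $(i+b-1,\;j+c)\in P$;
- (S2) if $(i,j)\in P$ and $j\ge1$, then $(i+c,\;j+b-1)\in P$;
- (S3) if $n\in A$ and $n\ge1$, then $n+b-1\in A$. ∎

Saturating a condition does not change validity. Indeed, typing steps can be appended to the sequences of Definition 5, and they keep an abstraction and its domain in place. From now on all conditions are saturated, so the restricted one has $A=\{0,1\}$.

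### 2.3 Forms

A normal term contains no annotation, abbreviation, or defined variable. We shall do most of the work on such terms.

**Definition 7 (forms and their types).** A *form* is a normal term with an arity. A *context* $\Gamma$ is a list of declarations whose types are forms. For a normable closure, $[T]$ is the normal form of $T$ in $L$, and $[L]$ is the context with an entry $x{:}[W]$ for each declaration $x{:}W$ of $L$.

For forms of suitable arities, $M\cdot N$ is the normal form of $M\,N$, and $M\{V/x\}$ is the normal form of the result of substituting $V$ for $x$ in $M$. Finally, $\tau M$ is the normal form of $\mathrm{st}\,M$. The forms $\tau^nM$, for $n\ge0$, are the *iterates* of $M$. ∎

A form is a sort, an abstraction, or a *neutral* form $x\,N_1\cdots N_q$ with $q\ge0$. The operations above return β-normal forms, so equations valid up to β-conversion hold as identities. For example, $(M\cdot N)\{V/x\}=M\{V/x\}\cdot N\{V/x\}$. We also have
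$$\tau(\lambda x{:}W.M)=\lambda x{:}W.\tau M,\qquad \tau(M\,N)=(\tau M)\cdot N\quad\text{for neutral }M.$$

**Definition 8 (links and acceptance).** For $Q\subseteq\mathbb N^2$, we write $M\sim_Q N$ if $\tau^iM=\tau^jN$ for some $(i,j)\in Q$. We set $P^+=P\cup\{(1,0)\}$. A *link* $M\lhd N$ means $M\sim_{P^+}N$.

If some $\tau^nM$ is an abstraction $\lambda x{:}W.U$, we set $\mathrm{dom}\,M=W$. If this happens with $n\in A$, we call $M$ *applicable*. We say that $M$ *accepts* $N$ if $\mathrm{dom}\,M$ exists and $N\sim_P\mathrm{dom}\,M$. ∎

The domain does not depend on $n$. Two forms with a common iterate have the same arity and the same domain, if any, so they accept the same forms.

**Definition 9 (soundness).** A normable closure is *sound* if:

1. at every node $©W.V$, we have $[V]\sim_P[W]$;
2. at every node $T\,V$, the form $[T]$ is applicable and accepts $[V]$. ∎

**Definition 10 (good forms and rank).** The forms *good* in $\Gamma$ are generated by four rules.

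1. A sort is good.
2. $\lambda x{:}W.M$ is good if $W$ is good and $M$ is good in $\Gamma,x{:}W$.
3. A variable $x$ is good if $\tau x$ is good.
4. A neutral form $M\,N$ is good if $M$, $N$ and $\tau(M\,N)$ are good and $M$ accepts $N$.

The *rank* of a good form is the height of its unique derivation. ∎

Goodness does not depend on $A$. Adding or removing entries to which nothing refers changes none of these notions, and we use this fact tacitly.

## 3 Propositions on the Systems

We first solve the arithmetic constraints of Definition 6. We then show that stability makes good forms closed under substitution, and transfer this property to arbitrary terms. The last two subsections give the main results.

### 3.1 Results on Stable Conditions

**Theorem 1 (stable conditions).** In Clauses 2 to 4, $(A,P)$ is stable and $Q$ is either $P$ or $P^+$.

1. *(enumeration)* A saturated condition is stable if and only if it appears in Table 1.
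2. *(two chains with a common end)* If $M_0\lhd\cdots\lhd M_i$ and $N_0\lhd\cdots\lhd N_j$, with $M_i=N_j$ and $(i,j)\in Q$, then $M_0\sim_QN_0$.
3. *(a chain ending in an abstraction)* If $M_0\lhd\cdots\lhd M_n=\lambda x{:}W.U$, then $\mathrm{dom}\,M_0=W$. If also $n\in A$, then $M_0$ is applicable.
4. *(transport)* Let $\varphi$ map the iterates of $M$ and of $N$ to forms in some context, with $\varphi(X)\lhd\varphi(\tau X)$ for each such iterate $X$. Then $M\sim_QN$ implies $\varphi(M)\sim_Q\varphi(N)$.

*Proof.* **Clause 1.** Every set $P$ in the table satisfies (S1) and (S2). For the first row, (S1) sends $(1,0)$ to $(b,c)$, and (S2) sends $(0,1)$ to $(c,b)$. For the other rows, (S1) adds $b-c-1$ to the quantity $i-j-1$, while (S2) subtracts it and applies only in the last row.

Constraint (S3) is automatic if $A$ is $\{0\}$ or $\mathbb N$, or if all pairs of $P$ have $b\le1$. Every set below the first row has a pair with $b\ge2$. In that case (S3) makes $A$ unbounded unless $A=\{0\}$.

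It remains to show that a saturated $P$ satisfying (S1) and (S2) is listed. Suppose first that $P=B\times\{0\}$. If $0\notin B$, then (S1) says that $B-1$ is closed under addition. If $0\in B$, then (S1) makes $B$ an initial segment of $\mathbb N$, which is unbounded if it contains $2$. So $B$ is $\{0\}$, $\{0,1\}$, or $\mathbb N$.

Suppose next that some $(b,c)\in P$ has $c\ge1$. Applying (S2) to a pair and itself shows that
$$(i,j)\in P\ \text{ and }\ j\ge1\quad\text{imply}\quad(i+j,\;i+j-1)\in P.\tag{1}$$
Hence $(1,0)\in P$ by saturation. If all pairs have $i+j\le1$, then $P$ is one of the last two sets of the first row.

Otherwise take $(i,j)\in P$ with $i+j\ge2$. We may assume $j\ge1$, since for $j=0$ constraint (S2) yields the pair $(b,c+i-1)$. Now (1) and saturation give $(2,1)\in P$. Using $(2,1)$ in (S1) or (S2) sends every pair $(i,j)\ne(0,0)$ of $P$ to $(i+1,j+1)$. If $(0,0)\in P$, then (S1) sends $(2,1)$ to $(1,1)$.

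So $P$ is a union of whole diagonals, determined by $G=\{i-j-1\mid(i,j)\in P\}$. Each diagonal has a pair with $j\ge1$, so (S2) makes $G$ closed under subtraction. Therefore $G=d\mathbb Z$ for some $d\ge0$.

**Clause 2.** If $\tau^bX=\tau^cY$ and $\tau^{b'}Y=\tau^{c'}Z$, then $\tau^{b+b'}X=\tau^{c+c'}Z$. Choose a pair of $P^+$ witnessing each link, and let $(B,C)$ and $(B',C')$ be the sums of these pairs along the two chains. Then $\tau^BM_0=\tau^CM_i$ and $\tau^{B'}N_0=\tau^{C'}N_j$, whence
$$\tau^{B+C'}M_0=\tau^{B'+C}N_0.$$

The set $Q$ is closed under the operations of (S1) and (S2) for every $(b,c)\in P^+$. Indeed, $(b,c)=(1,0)$ acts as the identity, and (S1) sends the extra element $(1,0)$ of $P^+$ to $(b,c)$.

Start from $(i,j)$ and apply (S1) once for each link of the first chain. The first component is always at least the number of remaining links, so every application is allowed. We reach $(B,j+C)$. Applying (S2) in the same way along the second chain, we reach $(B+C',B'+C)$, which is thus in $Q$.

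**Clause 3.** As above, $\tau^BM_0=\tau^CM_n$, which is an abstraction with domain $W$. If $n\in A$, then $n$ applications of (S3) give $B\in A$. Links witnessed by $(1,0)$ again act as the identity.

**Clause 4.** If $\tau^iM=\tau^jN$ with $(i,j)\in Q$, apply Clause 2 to the images under $\varphi$ of $M,\dots,\tau^iM$ and of $N,\dots,\tau^jN$. ∎

### 3.2 Results on Good Forms

The usual substitution lemma says that substitution commutes with typing. Clause 2 below replaces that equation with a link.

**Theorem 2 (good forms).** Let $(A,P)$ be stable. In Clauses 2 and 3, $V$ is good in $\Gamma$ with $V\sim_PW$, the forms $M$ and $N$ are good in $\Gamma,x{:}W,\Delta$, and a prime denotes the substitution $\{V/x\}$.

1. *(types of good forms)* If $M$ is good, then $\tau M$ is good of no greater rank, and of smaller rank if $M$ is neutral. If $\mathrm{dom}\,M$ exists, it is good of smaller rank. Some iterate of $M$ has the shape $\lambda y_1{:}W_1\dots\lambda y_p{:}W_p.\star k$ with $p\ge0$.
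2. *(substitution)* $M'$ is good in $\Gamma,\Delta'$, and $M'\lhd(\tau M)'$.
3. *(substitution in the side conditions)* If $M\sim_PN$, then $M'\sim_PN'$. If $M$ accepts $N$, then $M'$ accepts $N'$. If $M$ is applicable, so is $M'$.
4. *(application)* If $M$ and $N$ are good and $M$ accepts $N$, then $M\cdot N$ is good and $M\cdot N\lhd(\tau M)\cdot N$.
5. *(application of a link)* If $M_1$, $M_2$ and $N$ are good, $M_1\lhd M_2$, and $M_1$ accepts $N$, then $M_2$ accepts $N$ and $M_1\cdot N\lhd M_2\cdot N$.

*Proof.* In Clause 1, the first and last statements follow by induction on the derivation of goodness. The second follows from the first and Rule 2 of Definition 10.

We next record two dependencies.

**Clause 3 follows from Clause 2 for the iterates of $M$, $N$ and $\mathrm{dom}\,M$.** The first statement is Theorem 1(4) with $\varphi(X)=X'$. If $\tau^nM=\lambda y{:}Y.U$, we have a chain
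$$M'\lhd(\tau M)'\lhd\cdots\lhd(\tau^nM)'=\lambda y{:}Y'.U'.$$
By Theorem 1(3), $\mathrm{dom}\,M'=Y'$, and $M'$ is applicable if $n\in A$. By the first statement, $N\sim_PY$ gives $N'\sim_PY'$.

**Clause 5 follows from Clause 4 at the arity of $M_1$.** All iterates of $M_1$ and $M_2$ are good, have that arity, and accept $N$. Apply Theorem 1(4) with $Q=P^+$ and $\varphi(X)=X\cdot N$.

We now prove Clauses 4 and 2 by induction on the size of an arity $\alpha$, which is that of $M$ in Clause 4 and that of $x$ in Clause 2. For each $\alpha$ we prove Clause 4 first. Both proofs use an inner induction on rank, over all contexts.

**Clause 4.** The form $M$ has a domain, so it is not a sort.

If $M=\lambda z{:}Z.U$, then $N\sim_PZ$ and the arity of $z$ is smaller than $\alpha$. Clause 2 shows that $M\cdot N=U\{N/z\}$ is good and that
$$M\cdot N\lhd(\tau U)\{N/z\}=(\tau M)\cdot N.$$

If $M$ is neutral, then $\tau(M\,N)=(\tau M)\cdot N$, which gives the link. The form $\tau M$ has smaller rank and accepts $N$, so $(\tau M)\cdot N$ is good by the inner induction. Hence $M\,N$ is good.

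**Clause 2.** We distinguish the shapes of the form into which we substitute.

- *A sort.* The claim is immediate.
- *An abstraction.* Apply the inner induction to its domain and body. The link passes under the binder, since $\tau$ acts on the body alone.
- *The variable $x$.* Here $x'=V$ is good, and $V\lhd W=(\tau x)'$.
- *Another variable $y$.* In $\Gamma,\Delta'$ the type of $y$ is $(\tau y)'$, which is good by the inner induction. This gives both claims.
- *A neutral application $M\,N$.* The forms $M'$ and $N'$ are good by the inner induction. By Clause 1, all iterates of $M$, $N$ and $\mathrm{dom}\,M$ have rank below that of $M\,N$. Clause 3 is therefore available, and $M'$ accepts $N'$.

  Suppose that the head of $M$ is not $x$. Then $(M\,N)'=M'\,N'$ is neutral, and $\tau(M'\,N')=(\tau(M\,N))'$. This form is good by the inner induction, which gives both claims.

  Suppose that the head of $M$ is $x$. Then the arity of $M$ is $\alpha$ or a subexpression of $\alpha$, so Clauses 4 and 5 are available for it. Clause 4 shows that $(M\,N)'=M'\cdot N'$ is good. By the inner induction, $(\tau M)'$ is good and $M'\lhd(\tau M)'$. Clause 5 then gives
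$$M'\cdot N'\lhd(\tau M)'\cdot N'=(\tau(M\,N))'.$$

This completes the induction. ∎

### 3.3 Results on Soundness

**Theorem 3 (soundness and validity).** Clauses 1 and 2 hold for every condition. In the others the condition is stable.

1. *(validity implies normability)* A valid closure is normable.
2. *(soundness implies validity)* A sound closure is valid.
3. *(normal forms are good)* If $\langle L,T\rangle$ is sound, then $[T]$ is good in $[L]$.
4. *(preservation by reduction)* If $\langle L,T_1\rangle$ is sound and $T_1\to T_2$, then $\langle L,T_2\rangle$ is sound.
5. *(preservation by static type)* Let $A=\mathbb N$. If $\langle L,T\rangle$ is sound, then so is $\langle L,\mathrm{st}\,T\rangle$, and $[T]\lhd[\mathrm{st}\,T]$.
6. *(validity implies soundness)* A valid closure is sound.

*Proof.* **Clause 1** is by induction on the closure. The relation $\leadsto_n$ preserves arities. So matching terms have the same arity, and a function reaching $\lambda x{:}W.U$ has an arity $\gamma\Rightarrow\alpha$ where $\gamma$ is the arity of $W$.

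**Clause 2** holds because $X\leadsto_n\tau^n[X]$ for every $n$ and every subterm $X$ of a normable closure.

**Clause 3** is by induction on the closure. Sorts, abstractions and declared variables use Rules 1 to 3 of Definition 10. A defined variable, an abbreviation, or an annotation has the normal form of a smaller closure. Applications use Theorem 2(4).

**Clause 4.** The step preserves normability. It does not change the normal form of any term containing the redex, including the term of a binder. So the requirements at the nodes outside the contractum are unaffected. We check the nodes inside it.

After a step $\delta$, $\epsilon$, or $\zeta$, these nodes are copies of old nodes, with the same normal forms. The same is true after $\theta$, where the displaced application keeps the normal forms of its function and argument.

Consider a step $(\lambda x{:}W.T)\,V\to\delta x{=}(©W.V).T$ in an environment $K$. Soundness of the redex gives $[V]\sim_P[W]$, which is the requirement at the new annotation. The nodes inside $W$ and $V$ are unchanged.

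At a node inside $T$, the declaration of $x$ has become a definition. The context $[K],x{:}[W],\Delta$ of that node thus becomes $[K],\Delta\{[V]/x\}$, and the normal form $M$ of each immediate subterm becomes $M\{[V]/x\}$. The old normal forms and $[V]$ are good by Clause 3. By Theorem 2(3), the requirement at the node still holds.

**Clause 5** is by induction on the closure. For a sort or a declared variable, $\mathrm{st}\,T$ is a sort or the term of an entry, and $[\mathrm{st}\,T]=\tau[T]$. Defined variables, binders, and annotations follow directly from the induction hypothesis.

For an application $T\,V$, the closure $\langle L,\mathrm{st}\,T\rangle$ is sound and $[T]\lhd[\mathrm{st}\,T]$ by induction. The forms $[T]$, $[\mathrm{st}\,T]$ and $[V]$ are good by Clause 3. By Theorem 2(5), $[\mathrm{st}\,T]$ accepts $[V]$ and
$$[T\,V]\lhd[(\mathrm{st}\,T)\,V].$$
Since $A=\mathbb N$, a form with a domain is applicable. So the new application meets Definition 9.

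**Clause 6** is by induction on the closure. Only a node at the root of the term remains to be checked. Its immediate subterms are sound for $(A,P)$, hence for $(\mathbb N,P)$, which is stable too.

Apply Clauses 4 and 5 to $(\mathbb N,P)$. They show that a sequence $X\leadsto_nY$ from a sound term ends in a sound term and yields a chain of $n$ links from $[X]$ to $[Y]$. By Theorem 1(2), if $V$ matches $W$ and both are sound for $(\mathbb N,P)$, then $[V]\sim_P[W]$. This settles annotations.

For an application $T\,V$, we have $T\leadsto_n\lambda x{:}W.U$ with $n\in A$. By Theorem 1(3), $[T]$ is applicable with domain $[W]$. The term $W$ is sound for $(\mathbb N,P)$, being a subterm of the last term of the sequence. So $[V]\sim_P[W]$ as before. ∎

By Clause 1, strong normalization holds for the valid closures of every condition, as does the "very big tree" theorem of [4], whose only hypothesis is an arity. Confluence does not involve validity. Of the three main properties proved in [4], only preservation depends on the condition.

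When $P=\{(1,0)\}$, a link $M\lhd N$ is the equation $\tau M=N$. Clause 5 then gives $\mathrm{st}^nT\to^*\tau^n[T]$ for valid $T$, so all typing steps may be taken first. The $n$-iterated static type of [4] is a $\delta\epsilon$-reduct of $\mathrm{st}^nT$, and has the same normal form. Our extended validity is therefore that of [4] without the degree guards.

### 3.4 Results on Preservation

**Theorem 4 (preservation of validity).** Let $(A,P)$ be saturated.

1. *(sufficiency)* If $(A,P)$ is stable, then it preserves validity.
2. *(necessity)* If $(A,P)$ preserves validity, then it is stable.
3. *(classification)* $(A,P)$ preserves validity if and only if it appears in Table 1. Distinct saturated conditions have distinct sets of valid closures.
4. *(preservation implies decidability)* If $h(k)=k+1$ and $(A,P)$ preserves validity, then validity is decidable.

*Proof.* **Clause 1** follows from Clauses 6, 4 and 2 of Theorem 3.

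**Clause 2.** A *branch of length $r$ over $Z$* is a list $u_1{:}Z,\,u_2{:}u_1,\dots,u_r{:}u_{r-1}$ of fresh declarations. Its *tip* is $u_r$, or $Z$ if $r=0$. We write $\lambda\vec u$ for the corresponding abstractions.

Let $X$ and $Y$ be the tips of disjoint branches of lengths $i$ and $j$ over $\star0$. Let $G$ be the tip of a branch of length $n$ over $\lambda y{:}Y.\star k$. We claim:

- (a) $X$ matches $Y$ if and only if $(i,j)\in P$;
- (b) the node $G\,X$ meets Definition 5 if and only if $n\in A$ and $(i,j)\in P$.

These terms and their iterated static types contain no redex, and the sorts $\star h^r(0)$ are pairwise distinct. So $X$ and $Y$ reach a common term exactly at the counters $(i+r,j+r)$ with $r\ge0$. Likewise, $G$ reaches an abstraction exactly at the counters $n+r$, and its domain is always $Y$. Saturation gives both claims.

Fix $(b,c)\in P$, and recall that $0\in A$.

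For (S1), let $(i,j)\in P$ with $i\ge1$. Declare disjoint branches of lengths $b$ and $c$ over $\star0$, with tips $V$ and $W$. Declare also a branch of length $j$ over $W$, with tip $Y$. Consider
$$\bigl(\lambda x{:}W.\ \lambda\vec u.\ (\lambda y{:}Y.\star0)\,X\bigr)\,V,\tag{2}$$
where $\vec u$ is a branch of length $i-1$ over $x$ with tip $X$. This closure is valid: the outer node uses $(b,c)$, and the inner node uses $(i,j)$ with common term $W$.

Perform the ordinary β-step at the root. The argument and the domain at the remaining node are now the tips of disjoint branches over $\star0$, of lengths $i+b-1$ and $j+c$. The reduct is valid, so (b) gives (S1).

For (S2), use (2) again. This time $X$ is the tip of a declared branch of length $i$ over $W$, and $\vec u$ is a branch of length $j-1$ over $x$ with tip $Y$. The lengths in the reduct are $i+c$ and $j+b-1$.

For (S3), let $n\in A$ with $n\ge1$. Let $X$ and $Y$ be the tips of disjoint declared branches of lengths $b$ and $c$ over $\star0$. Set $W=\lambda y{:}Y.\star0$, and declare a branch of length $b$ over $\mathrm{st}^cW=\lambda y{:}Y.\star h^c(0)$, with tip $V$. Consider
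$$(\lambda x{:}W.\ \lambda\vec u.\ G\,X)\,V,$$
where $\vec u$ is a branch of length $n-1$ over $x$ with tip $G$. This closure is valid, because $G\leadsto_nW$ and both arguments match by $(b,c)$. In its β-reduct, the function is the tip of a branch of length $n+b-1$ over $\mathrm{st}^cW$. Claim (b) gives (S3).

**Clause 3** follows from Clauses 1 and 2 and Theorem 1(1). By (b), the valid closures determine first $P$ and then $A$.

**Clause 4.** Normability is decidable, as its rules are syntax-directed. By Theorem 3 it remains to decide soundness. We check the smaller closures first, so the normal forms needed at each node are known to be good.

For a good $M$, Theorem 2(1) lets us compute $r$ with $\tau^rM=\lambda\vec y{:}\vec W.\star k$. Later iterates only increase $k$ by one at each step. So we can find the least $n$, if any, for which $\tau^nM$ is an abstraction.

Two good forms have a common iterate exactly when their lists $\vec y{:}\vec W$ agree. In that case the pairs $(i,j)$ with $\tau^iM=\tau^jN$ lie on one diagonal, and a search finds the least one. By saturation, it suffices to test the least $n$ for membership in $A$ and the least pair for membership in $P$. All sets in Table 1 are decidable, because every additive subsemigroup of $\mathbb N$ is finitely generated. ∎

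The preservation hypothesis of Clause 4 cannot be dropped. Every nonempty subset of $\mathbb N\times\{0\}$ is saturated, and by (b) an undecidable subset gives undecidable validity.

For $P=\mathbb N\times\{0\}$ and $A=\mathbb N$, the proof of Theorem 3 shows that a valid $V$ matches a valid $W$ exactly when $[W]$ is an iterate of $[V]$. Matching is then a preorder on valid terms, which justifies calling it subtyping.

### 3.5 Results on η-Expansion

In this subsection $P=\{(1,0)\}$. Theorem 2 then says that $\tau$ commutes with substitution and application, and $M$ accepts $N$ exactly when $\tau N=\mathrm{dom}\,M$. All forms to be expanded are good, and so are the entries of their contexts.

**Definition 11 (expansion of forms).** The *telescope* of $M$ is the list $y_1{:}W_1,\dots,y_p{:}W_p$ given by Theorem 2(1). It is the same for all sufficiently high iterates, and each $W_r$ is good of rank smaller than that of $M$. By induction on rank we define first $M^\circ$ and then $M^\bullet$:
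$$(\star k)^\circ=\star k,\qquad x^\circ=x,\qquad (M\,N)^\circ=M^\circ N^\circ,\qquad(\lambda x{:}W.M)^\circ=\lambda x{:}W^\bullet.M^\circ,$$
$$M^\bullet=\lambda y_1{:}W_1^\bullet\dots\lambda y_p{:}W_p^\bullet.\ M^\circ\cdot y_1\cdots y_p.$$
The context $\Gamma^\bullet$ has an entry $x{:}W^\bullet$ for each entry $x{:}W$ of $\Gamma$.

A pair of forms $(F,X)$ is *restricted* if $\tau F$ is an abstraction with domain $\tau X$. ∎

By the same induction, $M^\circ$ and $M^\bullet$ are forms with the arity of $M$. The definition also gives
$$(\lambda x{:}W.M)^\bullet=\lambda x{:}W^\bullet.M^\bullet.\tag{3}$$
Below, the types of expanded forms are computed in the expanded context.

**Theorem 5 (expansion of forms).**

1. *(substitution)* In the setting of Theorem 2(2), $(M')^\circ=M^\circ\{V^\circ/x\}$ and $(M')^\bullet=M^\bullet\{V^\circ/x\}$.
2. *(application)* If $M$ accepts $N$, then $(M\cdot N)^\circ=M^\circ\cdot N^\circ$ and $(M\cdot N)^\bullet=M^\bullet\cdot N^\circ$.
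3. *(types)* $\tau(M^\circ)=(\tau M)^\bullet$.
4. *(acceptance)* If $M$ accepts $N$, then $(M^\circ,N^\circ)$ is restricted.
5. *(inner applications)* At every application inside $M^\circ$ or $M^\bullet$, the function and the argument form a restricted pair.

*Proof.* We prove Clause 1 and the first equation of Clause 2 by the double induction used for Theorem 2. That equation holds by definition when $M$ is neutral. When $M$ is an abstraction, it is Clause 1 at a smaller arity.

The first equation of Clause 1 is immediate for sorts and variables. For abstractions it follows from both equations at smaller rank. For a neutral application $M\,N$, we have
$$(M'\cdot N')^\circ=(M')^\circ\cdot(N')^\circ.$$
This holds by definition if the head is not $x$. If the head is $x$, it is the first equation of Clause 2, which applies since $M'$ accepts $N'$ and the arity of $M'$ is a subexpression of that of $x$. The inner induction on $M$ and $N$ concludes this case.

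For the second equation of Clause 1, the telescope of $M'$ is $y_1{:}W_1',\dots,y_p{:}W_p'$, because $\tau$ commutes with substitution. Use the first equation for $M$ and the inner induction for each $W_r$.

For the second equation of Clause 2, we have $\tau^n(M\cdot N)=(\tau^nM)\cdot N$ for all $n$. So the telescope of $M\cdot N$ is
$$y_2{:}W_2\{N/y_1\},\ \dots,\ y_p{:}W_p\{N/y_1\}.$$
Apply Clause 1 to these types, and the first equation of Clause 2 to the body.

**Clause 3** is by induction on $M$. Sorts and variables are immediate, and abstractions use (3). For a neutral application, $\tau M$ accepts $N$, so Clause 2 gives
$$\tau(M^\circ N^\circ)=\tau(M^\circ)\cdot N^\circ=(\tau M)^\bullet\cdot N^\circ=((\tau M)\cdot N)^\bullet=(\tau(M\,N))^\bullet.$$

**Clause 4.** The telescope of $\tau M$ starts with the type $\mathrm{dom}\,M=\tau N$. By Clause 3, $\tau(M^\circ)=(\tau M)^\bullet$ is therefore an abstraction with domain $(\tau N)^\bullet=\tau(N^\circ)$.

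**Clause 5** is by induction on rank. For $M^\circ$ use Clause 4 and the induction hypothesis. For $M^\bullet$, a sort is trivial and an abstraction is handled by (3).

If $M$ is neutral, only the applications to $y_1,\dots,y_p$ remain. By Theorem 2(4), each $M\,y_1\cdots y_{r-1}$ is good and has domain $W_r$, so it accepts $y_r$. Clause 4 applies. ∎

We now expand a closure without normalizing it. Normal forms serve only to annotate the new binders.

**Definition 12 (expansion of closures).** Let $\langle L,T\rangle$ be valid for the extended condition. We obtain $\langle L^\eta,T^\eta\rangle$ by recursively replacing each expected type $W$ with
$$\widehat W=\lambda y_1{:}W_1^\bullet\dots\lambda y_p{:}W_p^\bullet.\ W^\eta\,y_1\cdots y_p,$$
and leaving all other constructors in place. Here $y_1{:}W_1,\dots,y_p{:}W_p$ is the telescope of $[W]$, with fresh variables. The form $[W]$ is good by Theorem 3. ∎

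**Theorem 6 (from extended to restricted validity).** Let $\langle L,T\rangle$ be valid for the extended condition.

1. *(η-equivalence)* $\langle L^\eta,T^\eta\rangle$ reduces to $\langle L,T\rangle$ by η-contractions, which replace $\lambda y{:}Y.U\,y$ with $U$ when $y$ is not free in $U$.
2. *(normal forms)* $\langle L^\eta,T^\eta\rangle$ is normable, $[L^\eta]=[L]^\bullet$, and $[T^\eta]=[T]^\circ$.
3. *(restricted validity)* $\langle L^\eta,T^\eta\rangle$ is valid for the restricted condition.

*Proof.* **Clause 1** holds because $\widehat W$ contracts to $W^\eta$ in $p$ steps.

**Clause 2** is by induction on the closure. Each $\widehat W$ has the arity of $W$, so arities are unchanged. For an expected type, the hypothesis $[W^\eta]=[W]^\circ$ gives $[\widehat W]=[W]^\bullet$. This settles declarations and abstractions. Applications use Theorem 5(2), and the other cases are immediate.

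**Clause 3.** By Theorem 3(2) it suffices to prove soundness. At an annotation $©\widehat W.V^\eta$, Clause 2 and Theorem 5(3) give
$$\tau[V^\eta]=(\tau[V])^\bullet=[W]^\bullet=[\widehat W].$$
At an application it suffices that the two normal forms form a restricted pair. There are three kinds of applications.

- An application $U^\eta\,V^\eta$ comes from the original closure. Then $[U]$ accepts $[V]$, and Theorem 5(4) applies.
- An application lies inside some $W_r^\bullet$. Then Theorem 5(5) applies.
- An application is $(W^\eta\,y_1\cdots y_{r-1})\,y_r$. By Theorem 2(4), the form $M=[W]\cdot y_1\cdots y_{r-1}$ is good and has domain $W_r$, so it accepts $y_r$. By Theorem 5(2), the normal form of the function is $M^\circ$. Then Theorem 5(4) applies. ∎

This proves the conjecture of [4]. Its restatement in [5, Appendix A.4] names $A=\{0\}$ as the target, and that target cannot be reached in general. Take $f\,z$ with $z{:}\star0$ and $f{:}\lambda y{:}\star0.\star0$. If an η-expansion were valid for $A=\{0\}$, its normal form would be valid by Theorem 4, and so would contain no application. After erasing types, such a term is βη-normal and distinct from $f\,z$, hence not βη-equal to it.

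## 4 Conclusion and Future Work

We determined every pair $(A,P)$ for which validity in λδ is preserved by reduction (Theorem 4), and we showed that η-expanding expected types turns extended validity into restricted validity (Theorem 6). The two results locate the role of the extended condition. With the usual check on arguments, it can be removed up to η. With any of the infinite sets $P$ of Table 1, preservation requires it as soon as declared variables may be applied.

The argument uses ordinary normalization and confluence, but neither the "big tree" theorem nor induction on degrees. The latter would not be available, since a pair such as $(2,0)$ lets reduction change the degree of a term.

Our proofs, unlike those of [4, 5], have not been machine-checked. We did not treat conditions in which the allowed pairs $(i,j)$ depend on $n$, on the arity, or on the degree. We also gave no bound on the size of the expansion in Definition 12. Its new annotations are normal forms, and it would be useful to know how far abbreviations can shorten them.

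## References

[1] A. Abel and D. Rodriguez. Syntactic metatheory of higher-order subtyping. In *Computer Science Logic (CSL)*, 2008.

[2] A. Compagnoni and H. Goguen. Typed operational semantics for higher-order subtyping. *Information and Computation* 184, 2003.

[3] G. Dowek, G. Huet, and B. Werner. On the definition of the eta-long normal form in type systems of the cube. arXiv:2307.00854.

[4] F. Guidi. Extending the applicability condition in the formal system λδ. arXiv:1411.0154.

[5] F. Guidi. A formal system for the universal quantification of schematic variables. *ACM Transactions on Computational Logic*. arXiv:1911.12749.

[6] D. S. Hutchins. Pure subtype systems. In *Principles of Programming Languages (POPL)*, 2010.

[7] V. Pasquale and Á. García-Pérez. Pure subtype systems are type-safe. arXiv:2407.13882.

[8] R. C. de Vrijer. Big trees in a λ-calculus with λ-expressions as types. In *Selected Papers on Automath*, North-Holland, 1994.

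[9] K. Watkins, I. Cervesato, F. Pfenning, and D. Walker. A concurrent logical framework I: Judgments and properties. Technical Report CMU-CS-02-101, Carnegie Mellon University, 2002.

## Appendix A. Summary of Notation

| Notation | Meaning | Definition |
|---|---|---|
| $\langle L,T\rangle$ | closure | 1 |
| $\to$, $\to^*$ | reduction | 2 |
| $\mathrm{st}\,T$, $\leadsto_n$ | static type, reduction with $n$ typing steps | 3 |
| $(A,P)$ | applicability condition | 5 |
| $[T]$, $[L]$ | normal form, associated context | 7 |
| $M\cdot N$, $M\{V/x\}$, $\tau M$ | normalized application, substitution, type | 7 |
| $\sim_Q$, $\lhd$, $\mathrm{dom}\,M$ | common iterate, link, domain | 8 |
| $M^\circ$, $M^\bullet$ | expansions of a form | 11 |
| $T^\eta$, $\widehat W$ | expansions of a term and of an expected type | 12 |
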